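# Approximate Relational Probabilistic Inference with Function Symbols: A PCP Theorem for Herbrand Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge learned from examples holds only approximately, so implicit learning to reason needs refutations that survive small errors. We determine when such refutations can be detected in a universally quantified probability logic with Boolean relations and free function symbols. The *slack* of a knowledge base is the least uniform error with which a distribution can satisfy all of its ground instances. If every function symbol is unary, the slack can be computed to any accuracy.

One binary function symbol, one constant and one unary relation make this impossible. For every $0<\eta<1/2$, it is undecidable whether a finite set of three-atom parity constraints has a model, or whether every distribution satisfies some ground instance with probability at most $1/2+\eta$. The threshold $1/2$ is optimal. This is an analogue of the PCP theorem for Herbrand expansions. Its core is a set of axioms from which semigroup identities follow with a loss in probability that does not depend on the length of their derivations.

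## 1 Introduction

A reasoner that obtains its premises from data never knows them exactly. Each learned probability comes with a confidence interval, and each learned rule may fail on some examples. In PAC semantics these errors are combined by a union bound, so a conclusion becomes less reliable as its proof uses more learned premises (Valiant, 2000; Juba, 2013).

Ge, Juba, Nilsson and Shao (2026) bring this viewpoint to first-order probability logic. Their language has universally quantified logical and expectation constraints, but no function symbols. Their completeness guarantee concerns sum-of-squares (SOS) refutations of bounded norm, which tolerate small errors in the premises. Their algorithm works on a finite grounding of the infinite universe.

Function symbols are the step from this language to full first-order logic. They express time and structured objects, and they supply witnesses for existential quantifiers. Exact inference with them is undecidable, but a learner does not need exact inference. The classical undecidability proofs rely on long chains of deductions, and a distribution can break a long chain at a random link while making each premise almost certain. It is therefore plausible that tolerating error restores decidability, and that a computable finite grounding always suffices.

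**Our Contribution.** For Boolean relations and free function symbols, we prove that this hope is correct exactly when all function symbols are unary (Theorem 5).

The main result is the negative half (Theorem 4). From a Turing machine and $\eta>0$ we compute finitely many universally quantified equations
$$R(t_1)+R(t_2)+R(t_3)=b \pmod 2$$
over one constant and one binary function symbol. If the machine runs forever, one world satisfies every ground instance. If it halts, there is a finite weighted set of ground instances of which no world satisfies more than a $1/2+\eta$ fraction. Taking a machine that searches for a refutation of a given first-order sentence, we obtain an equisatisfiable sentence for which Herbrand's theorem holds with a gap.

The PCP theorem cannot simply be applied to the halting computation. Its length is unknown, and every test must be an instance of one of finitely many constraints that are imposed on *all* terms.

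Instead, we axiomatize a bilinear pairing between terms and test it on random sums. Sums in one argument allow a partially decoded linear map to be extended. Sums in the other argument restore the accuracy that the extension uses up. A world could still defeat a single round of these tests completely, so we arrange the rounds along a depth-robust graph, where a long sequence of successful rounds must remain. The resulting error bound is independent of the length of the derivation (Theorem 7).

For unary function symbols we give an explicit finite grounding (Theorem 9). With at most one such symbol, the degree-$d$ SOS relaxation of the slack can be approximated in polynomial time when the degree, quantifier rank and relation arities are fixed (Theorem 10).

### 1.1 Related Work

**Implicit Learning.** Juba (2019) developed implicit learning for propositional SOS, and Belle and Juba (2019) did so for universal clauses. The probability logic we extend is due to Ge, Juba and Nilsson (2025). These languages are function-free, as are those of Ge et al. (2026) and Ge and Juba (2026). Our reading of function symbols is the one used in probabilistic logic programming (De Raedt et al., 2007).

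**Exact Undecidability.** Abadi and Halpern (1994) prove strong undecidability results for exact reasoning in first-order probability logics. Satisfiability of periodic infinite formulas is also undecidable (Freedman, 1998). Periodic problems often admit approximation by cutting them into bounded pieces (Marathe et al., 1998), following Baker (1994). Our positive result adapts this shifting technique.

**Undecidability with a Gap.** Gap undecidability is known for entangled games (Ji et al., 2020; Lin, 2025) and for tests on finite permutation actions (Bowen et al., 2025). Those theorems use recursive compression of games. Our worlds are ordinary truth assignments, and we use neither those theorems nor compression.

**Probabilistically Checkable Proofs.** The PCP theorem is due to Arora and Safra (1998) and Arora et al. (1998), and the threshold $1/2$ for finite parity systems to Håstad (2001). Our extension step adapts the self-correction of Blum, Luby and Rubinfeld (1993). Depth-robust graphs go back to Erdős, Graham and Szemerédi (1975). The final amplification is standard: parallel repetition followed by a Hadamard test, as in Khot (2001). The new step is to obtain a computable gap in the first place.

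## 2 Preliminaries

**Language:** There are countably infinitely many *names*. Finitely many are *constants*, and the rest are *generic*. A finite signature lists the constants, the relation symbols, and the function symbols of positive arity. Terms are built from names and variables by function symbols. The domain of quantification is the set $\mathcal T$ of ground terms, and distinct ground terms denote distinct objects. An *atom* is a relation symbol applied to terms.

**Semantics:** A *world* assigns a value in $\mathbb F_2=\{0,1\}$ to every ground atom. For an atom $\tau$, write $[\tau]=(-1)^\tau$. Expectations refer to a probability distribution over worlds.

**Expectation Constraints:** A constraint has the form $\forall\bar x\;\Xi\supset e(g)\ge0$. The guard $\Xi$ is a Boolean combination of equalities between terms. The expression $g$ is a rational polynomial in the quantities $[\tau]$, scaled so that the absolute values of its coefficients sum to at most $1$. Constraints mention no generic names. The number of variables is the *quantifier rank*.

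**Logical Constraints:** Requiring a formula to hold almost surely is a special case. In particular, the *parity constraint* $\tau_1+\dots+\tau_j=b$ corresponds to
$$g=\tfrac12\big((-1)^b[\tau_1]\cdots[\tau_j]-1\big).$$
Here $-e(g)$ is the probability that the equation fails. Parity constraints have no guard, and their atoms need not be distinct.

**Knowledge Base and Grounding:** A knowledge base $\Delta$ is a finite set of constraints. Its grounding, or Herbrand expansion, $GND(\Delta)$ consists of the instances obtained by substituting ground terms that satisfy the guard.

### 2.1 Results We Use

A *triangular presentation* is a finite alphabet $\Sigma$ with a set of relations $ab=d$, where $a,b,d\in\Sigma$. Two words are *equivalent* if one can be turned into the other by replacing subwords according to the relations, in either direction.

**Theorem 1** (Post, 1947; Markov, 1947). *From a Turing machine one can compute a triangular presentation and letters $a_0,a_1$ that are equivalent if and only if the machine halts.*

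The usual statement concerns two words in a finitely presented semigroup. To make it triangular, introduce a letter for every nonempty prefix of every word involved, and identify the letters representing the two sides of each relation.

**Theorem 2** (Schnitger, 1983). *There are a rational $\alpha>0$ and an integer $\kappa\ge1$ with the following property. For every $L$ there is a finite directed acyclic graph, with in-degrees and out-degrees at most $\kappa$, that still contains a directed path with $L$ edges after any deletion of at most an $\alpha$ fraction of its vertices.*

Schnitger constructs bounded-degree graphs on $O(n2^n)$ vertices from which $\Omega(n2^n)$ edges must be removed to reduce the depth to $2^{n/2}$. This implies the form above. A bound on in-degrees alone would suffice, since the few vertices of large out-degree can be discarded.

**Theorem 3** (Raz, 1998; Holenstein, 2009). *There is an absolute constant $c_0>0$ such that, if a finite two-prover game with at most four answers per prover has value at most $1-\lambda$, then its $t$-fold parallel repetition has value at most $2^{-c_0\lambda^3t}$.*

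## 3 Formulation of Inference with Approximate Knowledge

**Definition 1** (Slack). The *slack* of $\Delta$ is the infimum of the $\varepsilon\ge0$ for which some distribution over worlds has $\mathbb E[g]\ge-\varepsilon$ for every instance $e(g)\ge 0$ in $GND(\Delta)$.

A knowledge base with a model has slack $0$. One with slack greater than $\varepsilon$ remains inconsistent when each constraint is relaxed by $\varepsilon$.

**Example 1.** The constraints $\forall x\;R(x)+R(f(x))=0$ and $R(c)+R(f^n(c))=1$ are inconsistent. Their slack is only $1/(n+1)$. One of $n+1$ particular instances must fail, and a distribution can choose which one uniformly at random.

**Theorem 4** (Gap Theorem). *Fix a signature containing a constant, a function symbol of arity at least two, and a relation symbol of positive arity. Given a Turing machine and a rational $\eta>0$, one can compute a finite set $\Delta$ of three-atom parity constraints in this signature such that:*

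1. *if the machine does not halt, some world satisfies all of $GND(\Delta)$;*
2. *if it halts, there is a finitely supported distribution on $GND(\Delta)$ under which every world satisfies a random instance with probability at most $1/2+\eta$.*

*Consequently the slack is $0$ in the first case and at least $1/2-\eta$ in the second.*

The last sentence follows by averaging over worlds. The threshold is optimal: some atom occurs an odd number of times in each instance, so a uniformly random world satisfies each instance with probability $1/2$.

**Theorem 5** (Dichotomy). *Fix a signature containing a constant and a relation symbol of positive arity. There is an algorithm that computes the slack of a given knowledge base to any given positive rational accuracy if and only if every function symbol of the signature is unary.*

This follows from Theorems 4 and 9.

Theorem 4 also limits learning from partial observations. Consider a learner that, with probability at least $2/3$, accepts when the distribution generating its examples satisfies $\Delta$, and rejects when $\Delta$ has slack at least $0.49$. With a binary function symbol, no such algorithm works under arbitrary masking. Otherwise we could run it on completely masked examples, enumerate its random choices until one answer has probability above $1/2$, and so decide halting.

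## 4 The Reduction and its Analysis

Fix a triangular presentation with $r=|\Sigma|$ letters, and two letters $a_0,a_1$. We first work in a convenient signature. It has a constant $c$, a binary function symbol $\oplus$, a unary function symbol for each letter, and a binary relation $M$.

For a word $w=b_1\cdots b_j$, let $wx$ denote $b_1(\cdots b_j(x)\cdots)$. The empty word is $\epsilon$, and $\Sigma^{\le n}$ is the set of words of length at most $n$. The constraints, with $p,q,x,y$ universally quantified, are:

$$
\begin{aligned}
M(p,x\oplus y)&=M(p,x)+M(p,y), &&\text{(A1)}\\
M(p\oplus q,x)&=M(p,x)+M(q,x), &&\text{(A2)}\\
M(ap,x)&=M(p,ax)\quad\text{for each }a\in\Sigma, &&\text{(A3)}\\
M(p,abx)&=M(p,dx)\quad\text{for each relation }ab=d, &&\text{(A4)}\\
M(c,a_0c)&=M(c,a_1c)+1. &&\text{(A5)}
\end{aligned}
$$

The symbol $\oplus$ is free, so it is neither associative nor commutative on terms. We call the first argument of $M$ the *row* and the second the *column*.

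**Theorem 6** (Completeness). *If $a_0$ and $a_1$ are not equivalent, some world satisfies every instance of (A1)–(A5).*

*Proof.* Let $\Gamma$ be the monoid given by the presentation, and let $\mathbb F_2[\Gamma]$ be its monoid algebra. Define maps $\mathrm{row},\mathrm{col}:\mathcal T\to\mathbb F_2[\Gamma]$. Both send every name to $1$ and send $\oplus$ to addition. For letters, put
$$\mathrm{row}(ap)=\mathrm{row}(p)\,a,\qquad \mathrm{col}(ax)=a\,\mathrm{col}(x).$$
Let $M(p,x)$ be the coefficient of $a_0$ in $\mathrm{row}(p)\,\mathrm{col}(x)$. Distributivity gives (A1) and (A2), associativity gives (A3), and the relations give (A4). Finally, $M(c,a_0c)=1$ and $M(c,a_1c)=0$. ∎

**Theorem 7** (Soundness). *There is a computable rational $\varepsilon_r=\Omega(r^{-10})$, depending only on $r$, with the following property. If $a_0$ and $a_1$ are equivalent, there is a finitely supported distribution $\pi$ on instances of (A1)–(A4) such that every world satisfying (A5) violates a set of instances of $\pi$-measure at least $\varepsilon_r$.*

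In terms of PAC semantics, suppose that each instance of (A1)–(A4) holds with probability at least $1-\varepsilon$. For equivalent letters, the conclusion $M(c,a_0c)=M(c,a_1c)$ then holds with probability at least $1-\varepsilon/\varepsilon_r$, however long the derivation is.

We prove Theorem 7 in the next two subsections.

### 4.1 The Distribution on Instances

Choose $L\ge1$ such that some derivation from $a_0$ to $a_1$ uses only words of length at most $L$. Take the graph given by Theorem 2 for this $L$. Put
$$
\gamma=\frac1{16\kappa},\qquad \theta=\frac\gamma{16},\qquad \delta=\frac1{150\kappa},\qquad H=|\Sigma^{\le3}|,\qquad \beta=\frac{\delta}{2H},
$$
and let $k$ be the least odd integer with $k\ge160/\beta$. None of these numbers depends on $L$.

Write $S(y_1,\dots,y_j)=y_1\oplus(y_2\oplus(\cdots\oplus y_j))$. For a distribution $\nu$ on terms, let $S_j(\nu)$ be the law of $S$ applied to $j$ independent samples from $\nu$. Let $\nu^+$ be the law of $wx$, where $x\sim\nu$ and $w$ is independent and uniform in $\Sigma^{\le3}$.

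Each vertex receives a row distribution and a column distribution.

- The row distribution $\rho_{v'}$ is the uniform mixture of the point mass at $c$ and the distributions $S_k(\rho_v^+)$, one for each edge $v\to v'$.
- The column distribution $\mu_v$ is the uniform mixture of the point mass at $c$ and the distributions $S_k(\mu_{v'}^+)$ and $S_{k-1}(\mu_{v'}^+)$, one pair for each edge $v\to v'$.

Rows are thus built along the edges, and columns against them. Since the graph is acyclic, these distributions are well defined and finitely supported. Each component of a row mixture has weight at least $1/(2\kappa)$. Each component of a column mixture has weight at least $1/(3\kappa)$.

The *experiment* for an edge $v\to v'$ draws, independently,
$$p\sim\rho_v,\qquad \bar q\sim(\rho_v^+)^k,\qquad x\sim\mu_{v'}^+,\qquad \bar y\sim(\mu_{v'}^+)^k.$$
Let $\bar y^{-j}$ be $\bar y$ with its $j$th entry removed. The experiment makes the following *checks*:

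$$
\begin{aligned}
M(p,wS(\bar y))+M(p,wS(\bar y^{-j}))&=M(p,wy_j)\quad(w\in\Sigma^{\le1},\ 1\le j\le k), &&\text{(C1)}\\
M(p,abx)&=M(p,dx)\quad(ab=d\text{ a relation}), &&\text{(C2)}\\
M(ap,x)&=M(p,ax)\quad(a\in\Sigma), &&\text{(C3)}\\
M(S(\bar q),x)&=\textstyle\sum_{j=1}^kM(q_j,x). &&\text{(C4)}
\end{aligned}
$$

Each check is a sum modulo two of at most $2k$ instances of (A1)–(A4). For (C1), use three instances of (A3) to move $w$ to the row if $w\ne\epsilon$, and then $2k-3$ instances of (A1). For (C4), use $k-1$ instances of (A2).

There are at most $(r+2)k$ checks. Hence each outcome of the experiment determines a list of at most $m=2(r+2)k^2$ instances that together imply all the checks.

To sample from $\pi$, choose a uniform edge, run its experiment, and choose a uniform member of the list. Set
$$\varepsilon_r=\frac{\alpha\beta\theta}{\kappa m}.$$
Since $H$, $k$ and $1/\beta$ are $O(r^3)$, this is $\Omega(r^{-10})$.

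Now fix a world $M$ that violates $\pi$-measure less than $\varepsilon_r$. We must show that it fails (A5).

Relative to an edge, call a tuple $\bar y$ *clean* if each check (C1) at $\bar y$ fails with probability at most $\theta$ over $p$. Call a term $x$ *clean* if each check (C2)–(C4) at $x$ fails with probability at most $\theta$ over $p$ and $\bar q$. The edge is *good* if, in its experiment, $\bar y$ and $x$ are each clean with probability at least $1-\beta$.

On an edge that is not good, some check fails with probability greater than $\beta\theta$. The sampled instance then fails with probability greater than $\beta\theta/m$. So fewer than an $\alpha/\kappa$ fraction of the edges are not good, and their tails form less than an $\alpha$ fraction of the vertices. Deleting these tails, Theorem 2 gives a path
$$v_0\to v_1\to\dots\to v_L\quad\text{all of whose edges are good.}\tag{1}$$

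### 4.2 Decoding Along a Good Path

For a formal sum of terms, define
$$\|x_1+\dots+x_j\|_v=\Pr_{p\sim\rho_v}\big[M(p,x_1)+\dots+M(p,x_j)=1\big].$$
This satisfies the triangle inequality, and repeated terms cancel in pairs. Since $\rho_v(c)\ge\gamma$,
$$\|x_1+\dots+x_j\|_v<\gamma\quad\Longrightarrow\quad\textstyle\sum_iM(c,x_i)=0.\tag{2}$$

Let $V_n$ be the vector space of functions $h:\Sigma^{\le n}\to\mathbb F_2$ such that $h(w\,ab\,w')=h(w\,d\,w')$ whenever $ab=d$ is a relation and $|w\,ab\,w'|\le n$. We will attach an element of $V_n$ to most columns $x$. It serves as a corrected version of the function $w\mapsto M(c,wx)$.

**Definition 2** (Decoding). A *decoding of order $n$ at $v$* is a set $X\subseteq\mathcal T$ with a map $\Lambda:X\to V_n$ satisfying three conditions.

- **(D1)** If $x_1,\dots,x_4\in X$, not necessarily distinct, and $\|x_1+\dots+x_4\|_v<\gamma$, then $\sum_i\Lambda(x_i)=0$.
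- **(D2)** $\Lambda(x)(\epsilon)=M(c,x)$ for all $x\in X$.
- **(D3)** A term $x\sim\mu_v$ is *regular* with probability at least $1-\delta$. Regular means that $x\in X$ and, for every letter $a$, we have $ax\in X$ and $\Lambda(ax)(w)=\Lambda(x)(wa)$ for all $|w|<n$.

The next lemma raises the order while keeping $\gamma$ and $\delta$ unchanged.

**Lemma 8.** *If $v\to v'$ is good and there is a decoding of order $n$ at $v$, then there is a decoding of order $n+1$ at $v'$.*

*Proof.* Let $(X,\Lambda)$ be the given decoding. Write $\nu=\mu_{v'}^+$ and $\|\cdot\|=\|\cdot\|_v$.

**Step 1: Most terms are approximate differences of regular terms.** Both $S_k(\nu)$ and $S_{k-1}(\nu)$ are components of $\mu_v$. Under each of them, a term is irregular with probability at most $3\kappa\delta=0.02$.

For $\bar y\sim\nu^k$, let $F(\bar y)$ be the indicator that $S(\bar y)$ is irregular or $\bar y$ is not clean. Then $\mathbb EF\le0.02+\beta\le0.04$.

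The functions $\mathbb E[F\mid y_j]-\mathbb EF$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}F\le1/4$. Fix $j$ for which this variance is at most $1/(4k)$, and put
$$P=\{y\in\operatorname{supp}\nu:\ \mathbb E[F\mid y_j=y]\le0.08\}.$$
By Chebyshev's inequality,
$$\nu(\mathcal T\setminus P)\le\frac{1}{4k(0.04)^2}\le\frac{160}k\le\beta.\tag{3}$$

For a $(k-1)$-tuple $\bar z$, insert $y$ at position $j$, and let $y*\bar z$ be $S$ of the resulting tuple. Say that $\bar z$ *suits* $y$ if that tuple is clean and both $y*\bar z$ and $S(\bar z)$ are regular. For each $y\in P$, a tuple $\bar z\sim\nu^{k-1}$ suits $y$ with probability at least $0.9$. When it does, (C1) gives
$$\|w(y*\bar z)+wS(\bar z)+wy\|\le\theta\qquad(w\in\Sigma^{\le1}).\tag{4}$$

**Step 2: Extension to $P$.** For $y\in P$, choose a tuple $\bar z$ that suits $y$, and define
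$$\Lambda^\circ(y)=\Lambda(y*\bar z)+\Lambda(S(\bar z))\in V_n.$$
By (4), (D1) and $2\theta<\gamma$,
$$x,x'\in X\ \text{ and }\ \|x+x'+y\|\le\theta\quad\Longrightarrow\quad\Lambda^\circ(y)=\Lambda(x)+\Lambda(x').\tag{5}$$
In particular, the choice of $\bar z$ does not matter. We claim three properties.

- **(a)** If $y_1,\dots,y_4\in P$ and $\|y_1+\dots+y_4\|<\gamma/2$, then $\sum_i\Lambda^\circ(y_i)=0$.
- **(b)** $\Lambda^\circ(y)(\epsilon)=M(c,y)$ for all $y\in P$.
- **(c)** If $y,ay\in P$, then $\Lambda^\circ(ay)(w)=\Lambda^\circ(y)(wa)$ for all $|w|<n$.

For (a), a union bound gives one tuple $\bar z$ that suits all four terms. The four copies of $S(\bar z)$ cancel, so (4) gives
$$\Big\|\sum_i y_i*\bar z\Big\|<\gamma/2+4\theta<\gamma.$$
By (D1), $\sum_i\Lambda(y_i*\bar z)=0$. The four copies of $\Lambda(S(\bar z))$ also cancel, which proves (a).

Property (b) follows from (4), (2) and (D2).

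For (c), let $\bar z$ suit $y$, and put $x=y*\bar z$ and $x'=S(\bar z)$. Both are regular, so $ax,ax'\in X$. By (4), $\|ax+ax'+ay\|\le\theta$. Applying (5) to $ay$, and then regularity,
$$\Lambda^\circ(ay)(w)=\Lambda(ax)(w)+\Lambda(ax')(w)=\Lambda(x)(wa)+\Lambda(x')(wa)=\Lambda^\circ(y)(wa).$$

**Step 3: Adding a letter.** Let $X'$ be the set of clean terms $x$ such that $wx\in P$ for all $w\in\Sigma^{\le2}$. For $x\in X'$, define
$$\Lambda'(x)(\epsilon)=\Lambda^\circ(x)(\epsilon),\qquad \Lambda'(x)(wa)=\Lambda^\circ(ax)(w)\quad(|w|\le n).$$
By (c), $\Lambda'(x)$ agrees with $\Lambda^\circ(x)$ on $\Sigma^{\le n}$.

We check that $\Lambda'(x)\in V_{n+1}$. Take a relation $ab=d$ and words with $|w\,ab\,w'|\le n+1$. If $w'$ ends in a letter $b'$, the required equality holds because $\Lambda^\circ(b'x)\in V_n$. If $w'$ is empty, then
$$\Lambda'(x)(wab)=\Lambda^\circ(bx)(wa)=\Lambda^\circ(abx)(w)=\Lambda^\circ(dx)(w)=\Lambda'(x)(wd).$$
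The second equality is (c). The third is (a) applied to $abx,dx,x,x$, since $\|abx+dx\|\le\theta$ by (C2).

Condition (D2) for $\Lambda'$ is (b). For (D3), draw $x\sim\mu_{v'}$. By (3) and the goodness of the edge, all $H$ terms $wx$ with $|w|\le3$ are clean and belong to $P$, except with probability at most $2\beta H=\delta$. In that event $x$ and every $ax$ belong to $X'$, and for $|w|\le n$,
$$\Lambda'(ax)(w)=\Lambda^\circ(ax)(w)=\Lambda'(x)(wa).$$

**Step 4: Restoring the threshold $\gamma$.** It remains to prove (D1) at $v'$. Suppose that $x_1,\dots,x_4\in X'$ and $\sum_i\Lambda'(x_i)\ne0$. Then $\sum_i\Lambda^\circ(wx_i)\ne0$ for some $w\in\Sigma^{\le1}$. By (a), $\|\sum_iwx_i\|\ge\gamma/2$.

Put $G(p)=\sum_iM(p,x_i)$. The terms $x_i$ are clean, so (C3) gives
$$\Pr_{p\sim\rho_v}[G(wp)=1]\ge\gamma/2-4\theta=\gamma/4.$$
Hence $\lambda:=\Pr_{q\sim\rho_v^+}[G(q)=1]$ is at least $\gamma/(4H)$. For $\bar q\sim(\rho_v^+)^k$,
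$$\Pr\Big[\sum_{l=1}^kG(q_l)=1\Big]=\frac{1-(1-2\lambda)^k}2\ge\frac{1-e^{-k\gamma/(2H)}}2\ge\frac14.$$
Here the middle expression is increasing in $\lambda$ because $k$ is odd, and $k\gamma\ge2H$.

By (C4), $G(S(\bar q))=1$ with probability at least $1/4-4\theta\ge1/8$. The component $S_k(\rho_v^+)$ has weight at least $1/(2\kappa)$ in $\rho_{v'}$. Therefore
$$\|x_1+\dots+x_4\|_{v'}\ge\frac1{16\kappa}=\gamma,$$
as required. ∎

*Proof of Theorem 7.* By (2), taking $X=\mathcal T$ and $\Lambda(x)(\epsilon)=M(c,x)$ gives a decoding of order $0$ at $v_0$. Applying Lemma 8 along the path (1) gives a decoding $\Lambda$ of order $L$ at $v_L$.

Since $\mu_{v_L}(c)\ge1/(3\kappa)>\delta$, the term $c$ is regular. Thus, for $i=0,1$,
$$\Lambda(c)(a_i)=\Lambda(a_ic)(\epsilon)=M(c,a_ic).$$
The function $\Lambda(c)\in V_L$ is constant along the derivation from $a_0$ to $a_1$. Hence $M(c,a_0c)=M(c,a_1c)$, and $M$ fails (A5). ∎

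### 4.3 Proof of the Gap Theorem

*Proof of Theorem 4.* Apply Theorem 1 to the machine and form (A1)–(A5). If the machine halts, let $\pi_0$ be the equal mixture of $\pi$ and the point mass at (A5). Every world violates $\pi_0$-measure at least $\varepsilon_r/2$.

**Parallel Repetition.** In the halting case, consider the following game. Draw from $\pi_0$ a constraint with a substitution, and choose one of its two or three atom positions uniformly. The first prover sees the constraint and substitution, and assigns bits of the required parity to the positions. The second sees only the ground atom in the chosen position, and assigns it a bit. They win if they agree at that position.

A deterministic strategy of the second prover is a world, so the value is at most $1-\varepsilon_r/6$. By Theorem 3 we can compute, from $r$ and $\eta$ alone, a number $t$ for which the repeated game has value at most $\eta^2$.

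**Hadamard Test.** Let $J$ be a list of $t$ constraints from (A1)–(A5), renamed to have disjoint variables, and let $\bar x$ list all their variables. Omitting the last bit of each equation identifies the first prover's answers with a vector space $Z_J$ over $\mathbb F_2$. For a list $I$ of $t$ positions, the selected bits form an affine function $z\mapsto A_{J,I}z+b_{J,I}\in\mathbb F_2^t$. Let $\bar s_{J,I}(\bar x)$ list the $2t$ arguments of the selected atoms.

Introduce relation symbols $W_{J,\zeta}$ for $\zeta\in Z_J$, and $U_\xi$ for $\xi\in\mathbb F_2^t$. For all $J,I,\zeta,\xi$, writing $A=A_{J,I}$ and $b=b_{J,I}$, impose
$$W_{J,\zeta}(\bar x)+W_{J,\zeta+A^\top\xi}(\bar x)+U_\xi(\bar s_{J,I}(\bar x))=\langle\xi,b\rangle.\tag{6}$$
This is a finite list that can be computed without knowing whether the machine halts.

If the machine does not halt, take the world $M$ of Theorem 6. Set $W_{J,\zeta}(\bar x)=\langle\zeta,z\rangle$, where $z$ is the answer that $M$ gives at $\bar x$. Set
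$$U_\xi(p_1,x_1,\dots,p_t,x_t)=\sum_i\xi_iM(p_i,x_i).$$
Every instance of (6) then holds.

If the machine halts, draw $J,\bar x,I$ as in the repeated game, and draw $\zeta,\xi$ uniformly. Fix any world for the new relations. For given questions, put
$$\phi(\zeta)=[W_{J,\zeta}(\bar x)],\qquad \psi(\xi)=[U_\xi(\bar s_{J,I}(\bar x))].$$
The function $\phi$ depends only on the first prover's question, and $\psi$ only on the second's. Let $(1+B)/2$ be the probability that (6) holds. Fourier expansion gives
$$B=\mathbb E\,\phi(\zeta)\,\phi(\zeta+A^\top\xi)\,\psi(\xi)\,(-1)^{\langle\xi,b\rangle}=\mathbb E\sum_z\hat\phi(z)^2\,\hat\psi(Az+b).$$
By Parseval's identity, $\hat\phi^2$ and $\hat\psi^2$ are probability distributions. Provers who sample their answers from them win with probability
$$\mathbb E\sum_z\hat\phi(z)^2\,\hat\psi(Az+b)^2\ge B^2,$$
by Jensen's inequality. Hence $B\le\eta$.

**One Function Symbol.** Finally we translate (6) into the given signature. By filling surplus arguments with its constant $c$, we may assume a binary function $f$ and a unary relation $R$.

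Give every function symbol, constant and relation symbol $Q$ of the old signature a distinct ground term $n_Q$ as a tag. Encode variables by themselves, and encode $Q(t_1,\dots,t_j)$ by
$$f\big(n_Q,\ f(t_1',f(t_2',\cdots f(t_j',c)\cdots))\big),\tag{7}$$
where $t_i'$ encodes $t_i$. For $j=0$ this is $f(n_Q,c)$. Replace each atom by $R$ applied to its code, and call the result $\Delta$.

Encoding commutes with substitution. Thus the distribution on instances above maps to one on $GND(\Delta)$. Every new world pulls back to an old world satisfying the corresponding instances, so the bound $1/2+\eta$ is preserved.

For the non-halting case we must also handle substitutions by terms that are not codes. A ground term has the form (7) for at most one $Q$. If $Q$ is a function symbol or constant, decode the term recursively as $Q$ applied to the decoded arguments. Decode every other ground term as $c$.

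If a term has the form (7) for a relation symbol $Q$, give $R$ on that term the old value of $Q$ at the decoded arguments. Give $R$ the value $0$ elsewhere. Every instance in $GND(\Delta)$ now has the truth value of an old instance, and so it holds. ∎

## 5 Algorithm for Unary Function Symbols and its Analysis

Assume that every function symbol is unary. The *depth* of a ground term is its number of function symbol occurrences. Let $\ell\ge1$ bound the number of distinct terms and subterms in any one constraint, including its guard.

Let $GND(\Delta;L,N)$ consist of the instances in which variables are replaced by terms of depth less than $L$, built over the constants and $N$ fixed generic names.

> **Algorithm 1: Approximating the slack**
>
> **Input:** a knowledge base $\Delta$ and a rational $\varepsilon>0$.
>
> 1. Set $L=\lceil2\ell/\varepsilon\rceil$ and $N=\lceil\ell^2/\varepsilon\rceil$.
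> 2. Form $GND(\Delta;L,N)$.
> 3. Compute its slack $\sigma$ by linear programming over the assignments to its finitely many atoms.
> 4. Return $\sigma$.

**Example 2.** The quantifier rank does not bound the number of names needed. The constraint $\forall x\ne y\supset R(x)+R(y)=1$ has a symmetric model on two names. On three names it is refuted by $([R(n_1)]+[R(n_2)]+[R(n_3)])^2\ge0$. For this reason we do not use the transfer statement recalled as Theorem 1 by Ge et al. (2026).

Let $d$ be even and at least the degree of $\Delta$. A *degree-$d$ pseudo-expectation* is a linear functional on polynomials of degree at most $d$ that sends $1$ to $1$, respects $[\tau]^2=1$, and is nonnegative on squares. The *degree-$d$ slack* is defined as in Definition 1, with these functionals in place of distributions.

**Theorem 9** (Soundness and Completeness). *If every function symbol is unary, the slack of $\Delta$ lies in $[\sigma,\sigma+\varepsilon]$. The same comparison holds between the degree-$d$ slacks of $\Delta$ and $GND(\Delta;L,N)$.*

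*Proof.* The lower bound holds because $GND(\Delta;L,N)\subseteq GND(\Delta)$.

For the upper bound, choose $u$ uniformly from $\{1,\dots,L\}$. A *cut point* is a generic name, or a ground term of positive depth congruent to $u$ modulo $L$. Assign to every cut point, independently and uniformly, one of the $N$ names.

For a ground term $t$, let $T(t)$ be the result of replacing its largest subterm that is a cut point by the assigned name. If there is no such subterm, let $T(t)=t$. The term $T(t)$ has depth less than $L$.

Fix a ground instance, and consider the at most $\ell$ ground terms obtained from the terms and subterms of its constraint. There are two bad events.

- A term obtained from a function application in the constraint is a cut point. This has probability at most $\ell/L$.
- Two distinct cut points replaced in these terms receive the same name. This has probability at most $\ell^2/(2N)$.

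Their total probability is at most $\varepsilon$. Outside them, $T$ fixes the constants, commutes with the function applications in the constraint, and is injective on the terms considered. It therefore preserves the guard and maps the instance into $GND(\Delta;L,N)$.

Independently draw a world from an optimal distribution for the finite grounding, extended arbitrarily to the other atoms. Give each atom $Q(t_1,\dots,t_j)$ the value of $Q(T(t_1),\dots,T(t_j))$. Conditional on $T$, our instance has expectation at least $-\sigma$ outside the bad events, and at least $-1$ always. Its expectation is thus at least $-\sigma-\varepsilon$.

For a pseudo-expectation, make the same substitution of atoms and average over $T$. Substitution preserves squares and does not increase degree. The bound $-1$ still applies, since Cauchy–Schwarz places the pseudo-expectation of every monomial in $[-1,1]$. ∎

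The numbers $L$ and $N$ depend only on $\ell$ and $\varepsilon$. The same set of terms therefore also serves for any unknown, implicit knowledge base in the same signature whose constraints obey the bound $\ell$.

**Theorem 10** (Polynomial Time). *Fix $d$ and bounds on the quantifier rank and relation arities. If there is at most one function symbol and it is unary, the degree-$d$ slack can be approximated within $\varepsilon$ in time polynomial in $|\Delta|$ and $1/\varepsilon$.*

*Proof.* Apply Theorem 9 with accuracy $\varepsilon/2$. There are polynomially many terms, and hence polynomially many atoms, instances and multilinear monomials of degree at most $d$.

The finite degree-$d$ slack is the minimum of a maximum of affine functions over the moment vectors with positive semidefinite moment matrix. This convex set lies in a cube of side two. It contains a ball of inverse-polynomial radius around the moments of the uniform distribution, whose moment matrix is the identity. The ellipsoid method therefore approximates the minimum within $\varepsilon/2$ in polynomial time (Grötschel et al., 1988). ∎

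## 6 Conclusion and Limitations

For Boolean relations and free function symbols, allowing a small error in every ground constraint makes inference decidable precisely when the function symbols are unary. With a binary symbol, even a distribution that does slightly better than random guessing on every parity instance can certify that an arbitrary computation never halts. No computable finite grounding can then approximate the slack.

The positive results relax every constraint, including the logical ones, and do not decide exact consistency. Algorithm 1 is not efficient in general. The constraints in Theorem 4 have three atoms, but their quantifier rank and term depth grow with the machine and with $1/\eta$.

Finally, we do not bound the SOS degree of the refutations that Theorem 4 provides. We leave open whether the degree-$d$ slack can be approximated for each fixed $d$ in the presence of a binary function symbol.

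## References

- M. Abadi and J. Y. Halpern. Decidability and expressiveness for first-order logics of probability. *Information and Computation* 112, 1994.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM* 45, 1998.
- S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *JACM* 45, 1998.
- B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM* 41, 1994.
- V. Belle and B. Juba. Implicitly learning to reason in first-order logic. *NeurIPS*, 2019.
- M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS* 47, 1993.
- L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv preprint, 2025.
- L. De Raedt, A. Kimmig and H. Toivonen. ProbLog: a probabilistic Prolog and its application in link discovery. *IJCAI*, 2007.
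- P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* 1, 1975.
- M. H. Freedman. K-sat on groups and undecidability. *STOC*, 1998.
- L. Ge and B. Juba. Query-driven learning for lifted reasoning. arXiv:2610.34747, 2026.
- L. Ge, B. Juba and K. Nilsson. Polynomial-time relational probabilistic inference in open universes. *IJCAI*, 2025.
- L. Ge, B. Juba, K. Nilsson and A. Shao. Lifted relational probabilistic inference via implicit learning. arXiv:2602.14890, 2026.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. Håstad. Some optimal inapproximability results. *JACM* 48, 2001.
- T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing* 5, 2009.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.
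- B. Juba. Implicit learning of common sense for reasoning. *IJCAI*, 2013.
- B. Juba. Polynomial-time probabilistic reasoning with partial observations via implicit learning in probability logics. *AAAI*, 2019.
- S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.
- J. Lin. MIP$^{\mathrm{co}}$ = coRE. arXiv preprint, 2025.
- M. V. Marathe, H. B. Hunt III, R. E. Stearns and V. Radhakrishnan. Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. *SIAM Journal on Computing* 27, 1998.
- A. A. Markov. On the impossibility of certain algorithms in the theory of associative systems. *Doklady Akademii Nauk SSSR* 55, 1947.
- E. L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12, 1947.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.
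- G. Schnitger. On depth-reduction and grates. *FOCS*, 1983.
- L. G. Valiant. Robust logics. *Artificial Intelligence* 117, 2000.
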